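# Target Encodings for Categorical Splits: A Converse to the Fisher–Breiman Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

For squared error and for two-class impurities, the best binary split of a categorical feature can be found by replacing each category with one number and sorting. We determine which criteria allow this shortcut, and how many numbers are needed when one is not enough. Under mild regularity, if the differences between losses span a space of dimension $r$, then every encoding that preserves optimal splits has dimension at least $r-1$. The bound holds for arbitrary encodings, including discontinuous ones, and normalized moments attain it whenever that space contains a positive function. In particular, the quantile, Huber and CRPS criteria have no exact encoding of any finite dimension. If an error of $\epsilon$ per data point is allowed, every convex Lipschitz loss on an interval has an encoding of dimension $O(\epsilon^{-1/2})$, and this rate is optimal.

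## Introduction

A feature with $k$ categories has exponentially many binary splits. Tree learners avoid this search by target encoding: each category is replaced by a summary of its outcomes, and the summary is split like a numerical feature. For squared error, sorting by the mean loses nothing (Fisher 1958). The same holds for concave impurities with two classes (Breiman et al. 1984). With $d$ classes, some optimal split separates the class-frequency vectors by a hyperplane, so $d-1$ numbers suffice (Chou 1991; Burshtein et al. 1992; Coppersmith, Hong, and Hosking 1999).

These are all sufficient conditions, and all of them use moments. Much less is known in the other direction. Laber, Molinaro, and Mello Pereira (2018) proved that the entropy split is NP-hard when the number of classes is part of the input. Yu et al. (2025) gave a counterexample to every scalar unsupervised encoding for absolute error. To our knowledge, there is no general necessary condition, and it was not known whether some longer vector of statistics could work for absolute error.

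For approximate splits, one can expand the average loss of each category in a fixed basis and use the coefficients as the code. For convex Lipschitz functions, Gopalan et al. (2024) showed that the best basis for uniform error $\epsilon$ has size $\epsilon^{-2/3}$, up to logarithmic factors.

**Our Contributions.** We address two questions: which criteria have an exact encoding of a given dimension, and what can be done for those that have none?

1. We prove that the smallest dimension of an exact encoding is $r-1$ or $r$, where $r$ is the rank of the loss, and we determine which value occurs outside one boundary case. For scalar encodings we obtain a full characterization, which is a converse to the Fisher–Breiman theorem. The result resembles the Pitman–Koopman–Darmois theorem on sufficient statistics, but it assumes no regularity of the encoding.
2. We construct encodings of dimension $O(\epsilon^{-1/2})$ that lose at most $\epsilon$ per data point for convex Lipschitz losses, and we prove a matching lower bound. This is polynomially smaller than the dimension that uniform approximation in a fixed basis requires.

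## Preliminaries

Let $\mathcal Y$ be a set of outcomes, $\mathcal A$ a set of predictions, and $\ell:\mathcal A\times\mathcal Y\to[0,\infty)$ a loss. A *category* $C$ is a nonempty finite multiset of outcomes. Write
$$L_C(a)=\sum_{y\in C}\ell(a,y),\qquad I(C)=\inf_{a\in\mathcal A}L_C(a).$$

A *data set* is a finite list of categories. A *split* divides the list into two sides, and its cost is the sum of $I$ over the two pooled sides. A side may be empty; such a split is never better than any other. Exchanging the minimization over splits with the minimization over predictions gives
$$\mathrm{OPT}=\inf_{a,b\in\mathcal A}\ \sum_C\min\{L_C(a),L_C(b)\}.\tag{1}$$
For absolute error, this is Lemma 1 of Yu et al. (2025).

**Encodings.** An *encoding* of dimension $m$ is any map $e$ from categories to $\mathbb R^m$. A *halfspace split* is a split with one side of the form $\{C:\langle w,e(C)\rangle<\theta\}$. For $m=1$, these are the splits obtained by sorting. An encoding is *exact* if every data set has an optimal split that is a halfspace split. Let $\dim(\ell)$ be the smallest dimension of an exact encoding, or $\infty$ if there is none.

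**Rank.** Let
$$V=\operatorname{span}\{\ell(a,\cdot)-\ell(b,\cdot):a,b\in\mathcal A\}.$$
This is a space of functions on $\mathcal Y$. Its dimension $r$, possibly infinite, is the *rank* of the loss.

**Regular losses.** A category $A$ *anchors* a prediction $a$ if, for every sequence with $L_A(a_n)\to I(A)$, we have $\ell(a_n,y)\to\ell(a,y)$ for all $y$. We call $\ell$ *regular* if the following hold.

- **(R1)** $\mathcal A$ is a convex subset of a real vector space. Along each segment in $\mathcal A$, each $\ell(\cdot,y)$ is continuous, and is $C^2$ outside a finite set.
- **(R2)** Distinct predictions $a$ give distinct functions $\ell(a,\cdot)$.
- **(R3)** On every finite set of outcomes, the losses of any prediction can be approximated arbitrarily well by those of anchored predictions.

By (R2), an anchored prediction is the unique minimizer for its anchor. The loss need not be convex. Every criterion in Table 1 is regular; we verify this and derive the entries after the main theorem.

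**Table 1: Smallest dimension of an exact encoding.**

| Splitting criterion | $\dim(\ell)$ |
|---|---|
| Squared error, LINEX, $\cosh(y-a)-1$ | $1$ |
| Angular error $1-\cos(y-a)$ | $2$ |
| Gini or entropy with $d\ge2$ classes | $d-1$ |
| $\lvert y-a\rvert^p$, with $p$ a positive even integer | $p-1$ |
| $\lvert y-a\rvert^p$, for any other $p>0$ | $\infty$ |
| Quantile, Huber, log-cosh, Tukey, asymmetric expectile | $\infty$ |
| Continuous ranked probability score (CRPS) | $\infty$ |

## Moment encodings

We first record the upper bound. The argument is the classical concavity argument, as in Burshtein et al. (1992), and needs no regularity.

**Theorem 1.** *Suppose $\ell(a,y)=c(y)+\langle\theta(a),T(y)\rangle$ with $T:\mathcal Y\to\mathbb R^q$. Then $\dim(\ell)\le q$. If $T_q>0$ everywhere, or if $q=2$ and $T_2\ge0$ everywhere, then $\dim(\ell)\le q-1$.*

*Proof.* Let $T(C)=\sum_{y\in C}T(y)$, and extend this additively to sets $S$ of categories. The function $\Phi(x)=\inf_a\langle\theta(a),x\rangle$ is concave. It is finite on the cone generated by the vectors $T(y)$, because $\ell\ge0$.

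Let $X$ be the sum of $T$ over the data set. Up to a constant, the split with side $S$ costs $\Phi(x)+\Phi(X-x)$, where $x=T(S)$. This concave function attains its minimum over the polytope $\operatorname{conv}\{T(S)\}$ at a vertex. That vertex is the unique minimizer of some linear functional $w$. It therefore equals $T(S)$ for
$$S=\{C:\langle w,T(C)\rangle<0\},$$
and $\langle w,T(C)\rangle\ne0$ whenever $T(C)\ne0$. Hence $e(C)=T(C)$ is exact.

If $T_q>0$, divide by $T_q(C)$ and drop the last coordinate. If $q=2$ and $T_2\ge0$, encode $C$ by the angle of $T(C)$ in $[0,\pi]$. A linear functional changes sign at most once on this semicircle. Categories with $T(C)=0$ can go on either side, so we give them angle $0$. ∎

A loss of finite rank has such a representation for every basis $T_1,\dots,T_r$ of $V$. Can a different encoding do better? One real number can store a whole category, so we cannot argue that a short code loses information. We instead count the ways in which categories can be ordered by different optimal splits.

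## Methodology

We first show that two large categories can force any anchored pair of predictions to be used.

**Lemma 1.** *Let $\ell$ be regular, and let $A,B$ anchor distinct predictions $a,b$. Let $C_1,\dots,C_k$ satisfy $L_{C_i}(a)\ne L_{C_i}(b)$. Write $MA$ for the category consisting of $M$ copies of $A$. For large $M$, every optimal split of $MA,MB,C_1,\dots,C_k$ separates $MA$ from $MB$, and puts $C_i$ with $MA$ exactly when $L_{C_i}(a)<L_{C_i}(b)$.*

*Proof.* For each $M$, take any optimal split. On each side, choose a prediction whose loss is within $1/M$ of the infimum. Let $a_M$ and $b_M$ be the predictions received by $MA$ and $MB$.

The optimal cost is at most $M\,I(A)+M\,I(B)+K$, where $K=\sum_iL_{C_i}(a)$. Since losses are nonnegative,
$$\bigl(L_A(a_M)-I(A)\bigr)+\bigl(L_B(b_M)-I(B)\bigr)\le (K+2)/M.$$
So the losses of $a_M$ and $b_M$ converge pointwise to those of $a$ and $b$. By (R2), $a_M\ne b_M$ for large $M$, and the two anchors lie on different sides.

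If $C_i$ is on the wrong side, moving it lowers the cost by at least $|L_{C_i}(a)-L_{C_i}(b)|-o(1)$. This contradicts optimality for large $M$. ∎

A *weighted sample* $u$ is a finitely supported nonnegative weighting of $\mathcal Y$, with loss $L_u(a)=\sum_yu_y\ell(a,y)$. Its *pattern* on pairs $(a_1,b_1),\dots,(a_N,b_N)$ is the list of signs of $L_u(a_i)-L_u(b_i)$. We only consider patterns with no zero signs.

The next lemma uses cell counting, a standard tool for embeddings into halfspaces (Alon, Frankl, and Rödl 1985; Ben-David, Eiron, and Simon 2002).

**Lemma 2.** *Let $\ell$ be regular, with an exact encoding of dimension $m$. If weighted samples realize $P$ different patterns on $N$ pairs, then*
$$P\le\sum_{i=0}^m\binom Ni\le(N+1)^m.$$

*Proof.* Choose one sample for each pattern. Only finitely many strict inequalities and outcomes are involved. We may therefore make the weights rational, scale them to integers, and use (R3) to make all the predictions anchored.

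For each pair, apply Lemma 1 to these $P$ categories. Exactness gives a halfspace that separates their codes according to the sign for that pair. After a small shift, no code lies on its boundary. The $P$ codes thus lie in different cells of an arrangement of at most $N$ hyperplanes in $\mathbb R^m$. Such an arrangement has at most $\sum_{i\le m}\binom Ni$ cells. ∎

To prove $m\ge r-1$, it now suffices to solve the following problem, which no longer mentions encodings.

**Problem 1 (Pattern problem).** For all positive integers $j<r$ and $n$, find $jn$ pairs of predictions on which weighted samples realize $(n+1)^j$ patterns.

The difficulty is that we can only use differences of two losses, and not arbitrary elements of $V$. For scalar predictions, these form a two-parameter family however large the rank is. The weights must also remain nonnegative.

## Solving the Pattern Problem

We move a prediction along a path and record its losses on $d$ outcomes. This gives a continuous curve $\gamma:[0,1]\to\mathbb R^d$ that is $C^2$ outside a finite set $E$ containing $0$ and $1$. For $u\in\mathbb R^d$, write
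$$f_u(t)=\langle u,\gamma(t)\rangle.$$
Our aim is to find one weight vector that is indifferent between the two ends of many linearly independent chords.

### Properties of the curve

Call $t$ *transversal* for $u$ if $t\notin E$ and $f_u'(t)\ne0$. Define
$$H(u)=\operatorname{span}\{\gamma(t)-\gamma(s):f_u(s)=f_u(t),\ t\text{ is transversal for }u\}.$$

Suppose $f_v(s)=f_v(t)$, with $t$ transversal for $v$, and let $w=\gamma(t)-\gamma(s)$. The implicit function theorem gives a $C^1$ function $\tau$ near $v$ such that
$$\tau(v)=t,\qquad f_u(\tau(u))=f_u(s),\qquad \nabla\tau(v)=-\frac{w}{f_v'(t)}.\tag{2}$$
The point $\tau(u)$ remains transversal for $u$ near $v$. Hence $w$ extends to a $C^1$ family of chords
$$w(u)=\gamma(\tau(u))-\gamma(s)\in H(u).\tag{3}$$

**Lemma 3.** *Every nonempty open set $U\subseteq\mathbb R^d$ contains a point $v$ such that:*

1. *$\dim H(u)$ is constant for $u$ near $v$;*
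2. *whenever $f_v(s)=f_v(t)$ and $\gamma(s)\ne\gamma(t)$, at least one of $s,t$ is transversal for $v$.*

*Proof.* By (3), independent chords in $H(v)$ extend to independent chords in $H(u)$ for nearby $u$. So the subset of $U$ on which $\dim H$ is largest is nonempty and open. It remains to show that the second property holds for almost every $v$.

Consider the triples $(v,s,t)$ with $s,t\notin E$, $\gamma(s)\ne\gamma(t)$ and $\langle v,\gamma(t)-\gamma(s)\rangle=0$. The gradient of this equation in $v$ is nonzero, so the triples form a $C^2$ manifold of dimension $d+1$. A triple with $f_v'(s)=f_v'(t)=0$ is a critical point of the projection to $v\in\mathbb R^d$. By Sard's theorem, the critical values of a $C^2$ map from dimension at most $d+1$ to dimension $d$ have measure zero.

For a fixed $s\in E$ and variable $t\notin E$, the same argument applies to a manifold of dimension $d$. Pairs with both points in $E$ exclude only finitely many hyperplanes. ∎

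We call such a point $v$ *generic*.

### Ties span a hyperplane

The following lemma is the main step. Every chord in $H(v)$ is orthogonal to $v$. On a part of the curve where each value of $f_v$ occurs twice, this turns out to be the only constraint.

**Lemma 4.** *Let $v$ be generic. Let $J$ be an interval such that each $z\in J$ equals $f_v(s)=f_v(t)$ for some $s,t$ with $\gamma(s)\ne\gamma(t)$. Let*
$$W=\operatorname{span}\{\gamma(t)-\gamma(s):s,t\in f_v^{-1}(J)\}.$$
*Then $W\cap v^\perp\subseteq H(v)$.*

*Proof.* Fix $x\in H(v)^\perp$. By genericity, $H(v)$ contains every chord orthogonal to $v$. Thus $f_v(s)=f_v(t)$ implies $f_x(s)=f_x(t)$, and we can write
$$f_x=\varphi\circ f_v$$
for a function $\varphi$ on the range of $f_v$. We show that $\varphi$ is affine on $J$.

Choose a basis of $H(v)$ among its defining chords, and extend it by (3). Since $\dim H$ is locally constant, this gives a $C^1$ basis of $H(u)$ near $v$. The orthogonal projection $x(u)$ of $x$ onto $H(u)^\perp$ is therefore $C^1$, with $x(v)=x$. Let $B$ be its derivative at $v$, a $d\times d$ matrix.

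Now fix $z\in J$. Choose $s,t$ at level $z$ with $w=\gamma(t)-\gamma(s)\ne0$ and $t$ transversal. Inverting $f_v$ near $t$ shows that $\varphi$ is $C^1$ near $z$, with
$$\varphi'(z)=f_x'(t)/f_v'(t).$$
Extend $w$ by (3), so that $\langle x(u),w(u)\rangle=0$ near $v$. Differentiate this identity at $v$ in any direction $g$. By (2),
$$\langle Bg,w\rangle-\frac{f_x'(t)}{f_v'(t)}\langle g,w\rangle=0.$$
Hence $B^{\mathsf T}w=\varphi'(z)w$, and $\varphi'(z)$ is an eigenvalue of $B$.

The matrix $B$ does not depend on $z$. So the continuous function $\varphi'$ takes finitely many values on $J$, and must equal a constant $\lambda$ there. It follows that $f_x-\lambda f_v$ is constant on $f_v^{-1}(J)$, which means $x-\lambda v\perp W$. Thus every $x\in H(v)^\perp$ is orthogonal to $W\cap v^\perp$, as required. ∎

### Choosing the path

**Lemma 5.** *Let $\ell$ be regular, and let $q$ be an integer with $2\le q\le r$. There are a finite set $Y\subseteq\mathcal Y$, a polygonal path $p:[0,1]\to\mathcal A$, and a vector $v$ with positive entries, such that the curve $\gamma(t)=(\ell(p(t),y))_{y\in Y}$ has $\dim H(v)\ge q-1$.*

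*Proof.* **The path.** Choose $q+1$ predictions and a finite set $Y$ on which their loss vectors are affinely independent. By (R3), we may take these predictions to be anchored. By (R1), none of their loss vectors is isolated among all loss vectors on $Y$. Applying (R3) again gives a second, disjoint set of $q+1$ anchored predictions with affinely independent loss vectors.

Sort the $2q+2$ predictions by a linear functional that takes distinct values on them, and join consecutive ones by segments. This gives an injective path $p$. Let $p(0)$ and $p(t_1)$ be the first two predictions and $p(1)$ the last. One of the two sets avoids $p(0)$, so it lies on $p([t_1,1])$. Call its parameters the *marked points*.

Choose $\delta>0$ with $3\delta<1-t_1$, small enough that moving each marked point by at most $3\delta$ preserves affine independence. Enlarge $Y$ to include the outcomes in anchors of $p(0)$, $p(t_1)$ and $p(1)$. By (R2), continuity and compactness, finitely many further outcomes ensure that
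$$\gamma(s)\ne\gamma(t)\quad\text{whenever }|s-t|\ge\delta.\tag{4}$$
Adding outcomes preserves affine independence.

**The weights.** Each of $\gamma(0),\gamma(t_1),\gamma(1)$ is the unique minimizer, among these three points, of the nonnegative linear functional given by its anchor. Hence the points are not collinear. The vectors
$$w_0=\gamma(0)-\gamma(1),\qquad w_1=\gamma(t_1)-\gamma(1)$$
are thus independent, and $w_0$ has entries of both signs.

It follows that some positive vector is orthogonal to $w_0$ but not to $w_1$. Perturbing it shows that the open set
$$U=\{v>0:\langle v,w_0\rangle\langle v,w_1\rangle<0\}$$
is nonempty. Take a generic $v\in U$. By the intermediate value theorem, some $s_0\in(0,t_1)$ satisfies $f_v(s_0)=f_v(1)$. Call this common value $z_0$.

**The levels.** Restrict $f_v$ to $[s_0,1]$. For $z$ in its range, let $\omega(z)$ be the diameter of the level set $\{f_v=z\}$. If $z\le z_0$, the first and last points of $\{f_v\le z\}$ have level exactly $z$. So $\omega(z)$ is also the diameter of this sublevel set, and is nondecreasing for $z\le z_0$. Similarly, for $z\ge z_0$, it is the diameter of $\{f_v\ge z\}$ and is nonincreasing.

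Since $\omega(z_0)=1-s_0>\delta$, the set $J=\{z:\omega(z)\ge\delta\}$ is an interval containing $z_0$. By (4), it satisfies the hypothesis of Lemma 4.

The points of $[s_0,1]$ whose levels lie below $J$ form a nested union of sets of diameter less than $\delta$. They therefore fit in an interval of length $\delta$, and the same holds for levels above $J$. Each marked point is consequently within $3\delta$ of $f_v^{-1}(J)$. By the choice of $\delta$, the space $W$ in Lemma 4 has dimension at least $q$. That lemma gives $\dim H(v)\ge q-1$. ∎

### From ties to patterns

**Theorem 2.** *Let $\ell$ be a regular loss of rank $r$. If $r=\infty$, then $\dim(\ell)=\infty$. Otherwise,*
$$r-1\le\dim(\ell)\le r.$$
*The value is $r-1$ if $V$ contains a strictly positive function. It is $r$ if $V$ contains no nonzero nonnegative function.*

*Proof.* The upper bounds follow from Theorem 1. For the lower bound, we solve Problem 1. Fix a positive integer $j<r$, and apply Lemma 5 with $q=j+1$. Choose independent chords $\gamma(t_i)-\gamma(s_i)$, for $1\le i\le j$, with $f_v(s_i)=f_v(t_i)$ and $t_i$ transversal. Let $\tau_i$ be the corresponding functions from (2).

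Choose a neighborhood of $v$ inside the positive orthant and intervals around the points $t_i$. Take them small enough that, for every $u$ in the neighborhood, $f_u$ is strictly monotone on the $i$th interval, in a direction independent of $u$, and that interval contains $\tau_i(u)$.

By (2), the gradients of $\tau_1,\dots,\tau_j$ at $v$ are independent. The image of the neighborhood under $(\tau_1,\dots,\tau_j)$ therefore contains a box. Divide its $i$th side into $n+1$ parts by points $t_{i1},\dots,t_{in}$, and use the $jn$ pairs $(p(t_{ik}),p(s_i))$.

The sign of $f_u(t_{ik})-f_u(s_i)$ tells on which side of $t_{ik}$ the value $\tau_i(u)$ lies. So the $(n+1)^j$ open cells of the box give different patterns. By Lemma 2, an exact encoding of dimension $m$ satisfies
$$(n+1)^j\le(jn+1)^m\quad\text{for all }n.$$
Hence $m\ge j$. This proves $m\ge r-1$ and the claim for infinite rank.

Finally, suppose that $r$ is finite and $V$ contains no nonzero nonnegative function. Choose a basis $T_i=\ell(a_i,\cdot)-\ell(b_i,\cdot)$ of $V$. The vectors $T(y)$ lie in no closed halfspace through the origin, so they generate $\mathbb R^r$ as a convex cone. Weighted samples therefore realize all $2^r$ patterns on these $r$ pairs. Lemma 2 forces $m\ge r$. ∎

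**Theorem 3 (Converse to the Fisher–Breiman theorem).** *A regular loss has an exact scalar encoding if and only if*
$$\ell(a,y)=c(y)+\alpha(a)g(y)+\beta(a)h(y)$$
*for some functions $c,\alpha,\beta,g,h$ with $h\ge0$. When $h>0$, the ratio $\sum_{y\in C}g(y)\big/\sum_{y\in C}h(y)$ is such an encoding.*

*Proof.* Sufficiency is Theorem 1. If an exact scalar encoding exists, Theorem 2 gives $r\le2$. When $r=2$, it also gives a nonzero nonnegative $h\in V$, which we extend to a basis $g,h$. When $r\le1$, take $\beta=0$ and $h=1$. ∎

The lower bound $m\ge r-1$ extends in two ways.

- **Data-dependent encodings.** For each $m<r-1$, the proof uses a single finite collection of categories. Even codes chosen after seeing that collection cannot be exact on all its subcollections.
- **Nonlinear splitting rules.** Suppose each rule is a Boolean combination of a bounded number of polynomial inequalities of bounded degree. Then $N$ rules produce $O(N^m)$ patterns on $\mathbb R^m$ (Pollack and Roy 1993), and the same proof applies.

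Condition (R1) cannot simply be dropped. Take squared error with $\mathcal A=\mathcal Y=\{2,4,\dots,2^n\}$, and perturb the entries slightly so that the rank is $n-1$. The midpoints of distinct pairs are different, so the sets $\{C:L_C(b)<L_C(a)\}$, for $a<b$, remain nested. By (1), counting how many of these sets contain $C$ is an exact scalar encoding.

## Common splitting criteria

A *location loss* has the form $\ell(a,y)=\rho(y-a)$ on $\mathbb R$. We assume that $\rho$ is continuous and is $C^2$ outside a finite set, that $\rho(0)=0$, and that $\inf_{|x|\ge\delta}\rho(x)>0$ for every $\delta>0$. Such a loss is regular, since the category $\{a\}$ anchors $a$.

**Theorem 4.** *A location loss has an exact encoding of finite dimension if and only if $\rho$ is an exponential polynomial, that is, a finite linear combination of functions $x^ke^{\lambda x}$ with $\lambda\in\mathbb C$. In particular, no convex Lipschitz location loss has one.*

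*A convex location loss has an exact scalar encoding if and only if*
$$\rho'(x)=\kappa x\qquad\text{or}\qquad\rho'(x)=\kappa\,(e^{\lambda x}-e^{-\mu x}),$$
*where $\kappa>0$, $\lambda,\mu\ge0$ and $\lambda+\mu>0$.*

*Proof.* A translation-invariant space of continuous functions on $\mathbb R$ of finite dimension $q$ is the solution space of a homogeneous linear differential equation of order $q$ with constant coefficients (Anselone and Korevaar 1964). The space $V+\mathbb R\rho$ is the span of all translates of $\rho$. So it has finite dimension exactly when $\rho$ is an exponential polynomial, and Theorem 2 gives the first claim.

If $\rho$ is also convex and Lipschitz, then $\rho'$ is a bounded monotone exponential polynomial. A bounded exponential polynomial on $\mathbb R$ is a trigonometric sum, and hence almost periodic. Being monotone, $\rho'$ must be constant. Since $\rho'(0)=0$, this gives $\rho=0$, a contradiction.

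Now suppose that $\rho$ is convex and an exact scalar encoding exists. Then $\dim V\le2$, and $\rho'\in V$ as a limit of difference quotients. The space $V$ is translation invariant, and $\rho'(0)=0$. So $\rho'$ is a nonzero multiple of one of
$$e^{\lambda x}-e^{\nu x},\qquad xe^{\lambda x},\qquad e^{\lambda x}\sin(\nu x),$$
with $\lambda,\nu$ real. The nondecreasing functions among these are exactly the ones stated. Conversely, in the stated cases $V$ is spanned by $y,1$ or by $e^{\lambda y},e^{-\mu y}$, and Theorem 1 applies. ∎

The remaining entries of Table 1 follow by computing ranks.

- **Even powers.** For $\rho(x)=x^p$, the space $V$ consists of all polynomials of degree less than $p$. It contains $1$, so $\dim(\ell)=p-1$.
- **Other location losses.** Those marked $\infty$ are either not analytic or are convex and Lipschitz, so Theorem 4 applies.
- **Angular error.** On $\mathcal A=\mathcal Y=[0,2\pi)$, singletons are anchors and $V=\operatorname{span}\{\cos,\sin\}$. This space has no nonzero nonnegative element, so $\dim(\ell)=2$.
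- **Gini and entropy.** Use the Brier loss and the log loss on the open simplex. Their excess losses are squared distance and KL divergence, so every rational distribution is anchored. If $x\perp V$, then $u$ and $u+tx$ have the same optimal prediction for every positive $u$ and small $t$. This makes $x$ proportional to every positive $u$, so $x=0$. Hence $V=\mathbb R^d$ and $\dim(\ell)=d-1$.
- **CRPS.** Let $\mathcal A$ consist of the distribution functions $F$ of finitely supported distributions, with $\ell(F,y)=\int(F(t)-\mathbf 1[y\le t])^2\,dt$. The loss is quadratic along segments, and its excess is squared $L^2$ distance. So (R1) and (R2) hold, and distributions with rational weights are anchored. On point masses the loss is absolute error, so its rank is infinite.

## Approximate encodings

Call an encoding *$\epsilon$-accurate* if every data set with $n$ data points has a halfspace split of cost at most $\mathrm{OPT}+\epsilon n$. In this section $\mathcal A=[0,1]$, each $\ell(\cdot,y)$ is convex and $1$-Lipschitz, and $0<\epsilon\le1/2$. Regularity is not needed.

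By (1), it is enough to choose almost correctly between any two predictions $c-h$ and $c+h$. For a fixed category and a fixed $h$, the correct choice is a threshold in $c$. We approximate this threshold by a rational function of $h$, and clear the denominator to obtain a halfspace. Clearing denominators in this way is a device of Beigel, Reingold, and Spielman (1995).

We use two results from approximation theory.

- **Popov (1977).** If $F$ is the integral of a function of total variation at most $K$ on $[0,1]$, then a rational function of degree at most $k$ approximates $F$ uniformly within $O(K/k^2)$.
- **Newman (1964).** For $0<\eta\le1/2$, a rational function of degree $O(\log^2(1/\eta))$ approximates $|x|$ on $[-1,1]$ uniformly within $\eta$.

### Controlling the slopes

Where the loss is flat, we would like to locate the threshold less precisely. This is unsafe if a steep part lies nearby, so we first modify the loss.

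**Lemma 6.** *Let $f$ be convex and $1$-Lipschitz on $[0,1]$. There is a convex $1$-Lipschitz function $g$ on $\mathbb R$, tending to infinity at both ends, with the following properties.*

1. *$f\le g\le f+2\epsilon$ on $[0,1]$.*
2. *$g$ has a unique minimizer $x^*\in[-1,2]$, and its one-sided derivatives have absolute value at least $\epsilon^2/4$.*
3. *If $p,q$ are one-sided derivatives of the same sign at $x,x'$, then $\bigl||p|^{-1/2}-|q|^{-1/2}\bigr|\le|x-x'|/\epsilon$.*

*Proof.* Extend $f$ to $\mathbb R$ with slope $-1$ on the left and $1$ on the right. For $|p|\le1$, its conjugate $f^*(p)=\max_{x\in[0,1]}(px-f(x))$ is convex, with slopes in $[0,1]$. Define
$$g(x)=\max_{|p|\le1}\Bigl(px-f^*(p)+2\epsilon\sqrt{|p|}\Bigr).$$
This function is convex and $1$-Lipschitz, and $f\le g\le f+2\epsilon$ on $\mathbb R$. Its minimizers therefore lie in $[-2\epsilon,1+2\epsilon]$.

The one-sided derivatives of $g$ at $x$ are the smallest and largest maximizing values of $p$. The value $p=0$ never maximizes, because the square root has infinite slope there. So the minimizer of $g$ is unique.

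If $p\in(0,1)$ maximizes at $x$, and $q\in(0,1]$ maximizes at $x'$, the one-sided optimality conditions give
$$x+\epsilon p^{-1/2}\le(f^*)'_+(p),\qquad (f^*)'_-(q)\le x'+\epsilon q^{-1/2}.$$
A positive derivative occurs only at $x\ge x^*\ge-1$, so the first inequality gives $p\ge\epsilon^2/4$. If $p<q$, then $(f^*)'_+(p)\le(f^*)'_-(q)$, and the two inequalities give the third property. Negative derivatives are handled by the reflection $x\mapsto1-x$. ∎

### A rational threshold

**Lemma 7.** *For every convex $1$-Lipschitz $f$ on $[0,1]$, there is a rational function $R$ of degree $O(\epsilon^{-1/2})$, with no pole in $[0,1/2]$, having the following property. Whenever $0\le c-h\le c+h\le1$, choose $c-h$ if $c>R(h)$, and $c+h$ otherwise. The value of $f$ at the chosen point is within $8\epsilon$ of the smaller of the two values.*

*Proof.* Take $g$ from Lemma 6. For $h>0$, let $\mu(h)$ be the unique point with
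$$g(\mu(h)-h)=g(\mu(h)+h),$$
and put $\mu(0)=x^*$. Define
$$\alpha(h)=-g'_-(\mu(h)-h),\qquad\beta(h)=g'_+(\mu(h)+h),\qquad D=\alpha+\beta.$$
The intervals $[\mu(h)-h,\mu(h)+h]$ are the sublevel sets of $g$, so they are nested. Thus $\mu$ is $1$-Lipschitz, $\alpha$ and $\beta$ are nondecreasing, and $\epsilon^2/2\le D\le2$. As functions of the level, the two endpoints have right derivatives $-1/\alpha$ and $1/\beta$. Hence
$$\mu'_+=\frac{\alpha-\beta}{\alpha+\beta}.\tag{5}$$

**The required precision.** We claim that it suffices to have
$$|R(h)-\mu(h)|\le\Delta(h):=\frac{\epsilon}{2\sqrt{D(h)}}\qquad(0\le h\le1/2).\tag{6}$$
The difference $g(c+h)-g(c-h)$ is nondecreasing in $c$ and vanishes at $\mu(h)$. If $|c-\mu(h)|>\Delta$, the rule therefore chooses the better point for $g$.

Otherwise, consider the interval $[\mu-h-\Delta,\mu+h+\Delta]$. By the third property of Lemma 6, all slopes of $g$ there have absolute value at most $4D$. So
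$$|g(c+h)-g(c-h)|\le8D\Delta=4\epsilon\sqrt D<6\epsilon.$$
Passing from $g$ to $f$ adds at most $2\epsilon$, which proves the claim.

**Approximation at one scale.** Partition $[0,1]$ into the nonempty intervals
$$J_i=\{h:2^{-i}<D(h)\le2^{1-i}\},\qquad i\ge0.$$
Only indices with $2^i\le4/\epsilon^2$ occur. On $J_i$, the partial derivatives of (5) in $\alpha$ and $\beta$ have absolute value at most $2^{i+1}$. The total increase of $\alpha+\beta$ is at most $2^{-i}$. So $\mu'_+$ has variation at most $2$ on $J_i$.

Let $\mu_i$ agree with $\mu$ on $J_i$, and extend it continuously by constants on both sides. It is the integral of a function of variation at most $4$. Popov's theorem gives a rational function $R_i$ with
$$\|R_i-\mu_i\|_\infty\le\frac{\epsilon2^{i/2}}{10},\qquad \deg R_i=O\bigl(1+\epsilon^{-1/2}2^{-i/4}\bigr).$$
In particular, $|R_i|\le4$ on $[0,1]$.

**Joining the scales.** Put $\eta=\epsilon/10$. For $h\in[0,1/2]$, let $\psi_i(h)$ be the fraction of $[h,h+\eta]$ that lies in $J_i$. These weights sum to $1$. If $h\in J_j$ and $\psi_i(h)>0$, then $i\le j$ and $|\mu_i(h)-\mu(h)|\le\eta$. Therefore
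$$\Bigl|\sum_i\psi_i(h)R_i(h)-\mu(h)\Bigr|\le\frac{\epsilon}{10}+\frac{\epsilon2^{j/2}}{10}.$$

If $J_i$ has endpoints $s\le t$, then
$$\psi_i(h)=\frac{|h+\eta-s|-|h-s|-|h+\eta-t|+|h-t|}{2\eta}.$$
Replace each absolute value by Newman's approximation, with error a sufficiently small constant times $\epsilon^3$. There are $O(\log(1/\epsilon))$ terms, so the sum changes by at most $\epsilon/10$. Call the resulting rational function $R$.

On $J_j\cap[0,1/2]$, its error is at most $0.3\,\epsilon2^{j/2}$, while $\Delta\ge\epsilon2^{j/2}/\sqrt8$. Thus (6) holds. Degrees are subadditive under sums and products, so
$$\deg R=O\Bigl(\epsilon^{-1/2}\sum_{i\ge0}2^{-i/4}+\log^3(1/\epsilon)\Bigr)=O(\epsilon^{-1/2}).\qquad∎$$

### The optimal dimension

**Theorem 5.** *Every convex $1$-Lipschitz loss on $[0,1]$ has an $\epsilon$-accurate encoding of dimension $O(\epsilon^{-1/2})$. For absolute error with outcomes in $[0,1]$, every $\epsilon$-accurate encoding has dimension $\Omega(\epsilon^{-1/2})$ as $\epsilon\to0$.*

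*Proof.* **Upper bound.** For each category $C$, apply Lemma 7 to $L_C/|C|$, with $\epsilon/8$ in place of $\epsilon$. Write the result as $P_C/Q_C$, with $Q_C>0$ on $[0,1/2]$. Let $e(C)$ list the coefficients of $P_C$ and $Q_C$.

For a given data set, let $c-h$ and $c+h$ attain the minimum in (1). Send $C$ to the first side exactly when
$$c\,Q_C(h)-P_C(h)>0.$$
This condition is linear in $e(C)$. Using the predictions $c-h$ and $c+h$ on the two sides, each category pays at most $\epsilon|C|$ more than its term in (1).

**Lower bound.** Put $N=\lfloor(1440\epsilon)^{-1/2}\rfloor$ and $\delta=1/(8N)$. For $1\le i\le N$, let $a_i=(2i-1)\delta$ and $b_i=1-a_i$. For each $\sigma\in\{-1,1\}^N$, let $C_\sigma$ contain the following four points for every $i$:
$$\begin{cases}a_i,\ a_i,\ b_i-\delta,\ b_i+\delta&\text{if }\sigma_i=1,\\ a_i-\delta,\ a_i+\delta,\ b_i,\ b_i&\text{if }\sigma_i=-1.\end{cases}$$
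The sample with two copies of every $a_i$ and $b_i$ is symmetric about $1/2$. Spreading a pair by $\pm\delta$ raises the loss at its center by $2\delta$, and does not change the loss at distance $\delta$ or more. Hence
$$L_{C_\sigma}(b_i)-L_{C_\sigma}(a_i)=2\delta\sigma_i.$$

These categories contain $M=4N2^N$ points in total. For each $i$, form a data set from all of them and two anchors, consisting of $4M$ copies of $a_i$ and $4M$ copies of $b_i$. An $\epsilon$-accurate encoding gives a halfspace split with excess cost at most $9\epsilon M<M$.

Any split that separates the anchors costs at most $M$. Any other split costs at least $4M(b_i-a_i)\ge2M$. So the halfspace separates the anchors, and $a_i,b_i$ are medians of their respective sides. Each $C_\sigma$ placed with its worse anchor adds $2\delta$ to the cost. The fraction of categories misplaced in this way is at most
$$\frac{9\epsilon M}{2\delta\,2^N}=144\epsilon N^2\le\frac1{10}.$$

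Together, the $N$ halfspaces assign a sign vector to each $e(C_\sigma)$. By Markov's inequality, for at least half of all $\sigma$ this vector is within Hamming distance $N/5$ of $\sigma$. A Hamming ball of that radius has at most $2^{0.73N}$ elements. Counting cells as in Lemma 2 gives
$$2^{0.27N-1}\le\sum_{i=0}^m\binom Ni.$$
If $m\le N/50$, the right side is at most $2^{0.15N}$, which is impossible for large $N$. Therefore $m=\Omega(N)=\Omega(\epsilon^{-1/2})$. ∎
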